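# The invelopes of $(k-1)$-fold integrated Brownian motion $+\,t^{2k}$: existence and uniqueness with prescribed derivatives

Claude

*Autonomous unpublished manuscript*

Groeneboom, Jongbloed and Wellner proved that three conditions, none of which restricts growth, determine a unique "invelope" $H$ of integrated Brownian motion $+\,t^4$. We find the number of free parameters left by the corresponding conditions of order $k$. If $k$ is even, the $2k-4$ derivatives $H''(0),\dots,H^{(2k-3)}(0)$ can be given arbitrary values, and for each fixed choice there is almost surely exactly one solution. If $k$ is odd, the same holds for the $2k-2$ derivatives $H'(0),\dots,H^{(2k-2)}(0)$, provided the points of touch are required to be unbounded in both directions. The case $k=2$ is the original theorem. For every $k\ge3$ the conditions alone have a continuum of solutions.

*AMS subject classifications.* Primary 60G15; secondary 62G05, 41A15.

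*Key words and phrases.* Invelope, integrated Brownian motion, higher order convexity, sign changes, splines.

## 1. Introduction

Suppose that a density or regression function $f$ is estimated under the restriction that $f^{(k-1)}$ is monotone. For $k=1$ the local limit of the estimator is the slope of the greatest convex minorant of Brownian motion $+\,t^2$; see Prakasa Rao (1969). For $k=2$ it is the second derivative of a process $H$ that Groeneboom, Jongbloed and Wellner (2001a, b) called the invelope. If $Y$ is integrated Brownian motion $+\,t^4$, the main theorem of their first paper says that almost surely exactly one function satisfies

$$H\ge Y,\qquad H''\text{ is convex},\qquad \int_{\mathbb R}(H-Y)\,dH^{(3)}=0. \tag{1.1}$$

Nothing is assumed about $H$ at infinity. A subsequential limit of rescaled estimators can therefore be identified by checking (1.1) on bounded intervals. The theory for larger $k$ is the last open problem listed in that paper.

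For $k=2$, other drifts and bounded intervals were considered by Balabdaoui, Rufibach and Wellner (2009), Chen and Wellner (2016) and Ghosal and Sen (2017). Tail bounds were obtained by Deng, Han and Sen (2020). For general $k$, Balabdaoui and Wellner (2007, Theorem 3.1) state existence and uniqueness under an additional condition at infinity, assuming a conjecture on Hermite spline interpolation. That conjecture was disproved by Balabdaoui, Foucart and Wellner (2013).

We determine what becomes of the theorem for general $k$ when, as in (1.1), no growth condition is imposed. Free parameters appear: $2k-4$ of them if $k$ is even, and $2k-2$ if $k$ is odd. In the odd case we require the points of touch to be unbounded in both directions, as one must already do for $k=1$. For example, let $Y$ be three times integrated Brownian motion $+\,t^8$. The conditions

$$H\ge Y,\qquad H^{(6)}\text{ is convex},\qquad \int_{\mathbb R}(H-Y)\,dH^{(7)}=0$$

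allow any values of $H''(0),\dots,H^{(5)}(0)$, and each fixed choice of these four numbers determines $H$ almost surely.

The result is Theorem 1 in Section 2, where existence is also proved. Section 3 shows that the difference of two solutions cannot enter the fastest growing mode of the problem, and so the prescribed derivatives determine the remaining ones. Two solutions could then still separate at an accumulation point of knots. Section 4 shows that this has probability zero.

Several ideas are borrowed. Counting sign changes among successive derivatives is standard for cyclic feedback systems; see Mallet-Paret and Smith (1990). Our comparison of one solution with dilations of another is a form of the sliding method of Berestycki and Nirenberg (1991). Knots are counted by the degrees of freedom identity of Meyer and Woodroofe (2000). A related change at order three is known in deterministic control, where Robbins (1980) found solutions with points of touch in geometric progression.

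## 2. The Gaussian problem: existence of solutions

Fix an integer $k\ge1$ and put $n=2k$. Let $r=1$ if $k$ is odd and $r=2$ if $k$ is even. Let $W$ be standard two-sided Brownian motion with $W(0)=0$, and define

$$Y(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,dW(s)+t^n. \tag{2.1}$$

A function $H$ is *$n$-convex* if $H\in C^{n-2}$ and $H^{(n-2)}$ is convex. Then $H^{(n)}$ is a nonnegative measure, and the points of its support are the *knots* of $H$. An *invelope* of $Y$ is a function $H:\mathbb R\to\mathbb R$ such that:

(i) $(-1)^k\{H(t)-Y(t)\}\ge0$ for all $t$.

(ii) $H$ is $n$-convex.

(iii) $\int_{\mathbb R}\{H(t)-Y(t)\}\,dH^{(n-1)}(t)=0$.

(iv) The set of points of touch $\{t:H(t)=Y(t)\}$ is unbounded above and below.

Given (i) and (ii), condition (iii) says that every knot is a point of touch. For even $k$, condition (iv) follows from the others, because a polynomial of degree less than $n$ cannot lie above $Y$ on a half-line. For odd $k$ it does not, since every sufficiently negative constant satisfies (i) to (iii).

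**Theorem 1.** *Let $k\ge1$, and fix $y=(y_r,\dots,y_{n-r-1})\in\mathbb R^{n-2r}$. Almost surely, the process (2.1) has exactly one invelope $H$ with*

$$H^{(j)}(0)=y_j,\qquad r\le j\le n-r-1. \tag{2.2}$$

Condition (2.2) is empty precisely when $k\le2$. For $k=2$ we recover the theorem of Groeneboom, Jongbloed and Wellner (2001a).

A large part of Theorem 1 holds path by path. Almost surely $Y\in C^{k-1}(\mathbb R)$ and

$$\frac{d^{k-1}}{dt^{k-1}}\{Y(t)-t^n\}=o(|t|),\qquad |t|\to\infty. \tag{2.3}$$

**Theorem 2.** *Let $Y\in C^{k-1}(\mathbb R)$ be any function satisfying (2.3), and let $t_0\in\mathbb R$.*

*(a) For every $y\in\mathbb R^{n-2r}$ there is an invelope with $H^{(j)}(t_0)=y_j$ for $r\le j\le n-r-1$.*

*(b) Any two such invelopes have the same derivatives of orders $0,\dots,n-2$ at $t_0$, and the same one-sided derivatives of order $n-1$.*

Throughout, $C$ denotes a positive constant that may change from line to line. We often use the following standard fact. A locally uniformly bounded sequence of $n$-convex functions on an open interval has a subsequence that converges locally uniformly, together with its derivatives up to order $n-2$. The derivatives of order $n-1$ then converge at continuity points of their limit, and those of order $n$ converge vaguely. This reduces to the case of convex functions by taking divided differences of order $n-2$.

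In the rest of this section we use only that $Y$ is continuous and

$$Y(t)=t^n+O(|t|^{n-1}),\quad\text{and for even }k,\quad Y\in C^1,\ \ Y'(t)=nt^{n-1}+O(|t|^{n-2}). \tag{2.4}$$

These properties survive translation and subtraction of polynomials of degree less than $n$. So in proving part (a) we may take $t_0=0$ and $y=0$.

Every $n$-convex function on $\mathbb R$ has the form $H=p+I\nu$, where $p(t)=\sum_{j<n}p_jt^j$, $\nu=H^{(n)}/(n-1)!$, and

$$I\nu(t)=\begin{cases}\int_{(0,t]}(t-s)^{n-1}\,d\nu(s),&t\ge0,\\[2pt] \int_{[t,0]}(s-t)^{n-1}\,d\nu(s),&t<0.\end{cases}$$

Condition (2.2) with $y=0$ says that $p$ belongs to
$$\mathcal P=\operatorname{span}\{t^j: 0\le j<r\text{ or }n-r\le j<n\}.$$

For $4\le c<\infty$, put $J_c=[1-c,c-1]$. Call $H=p+I\nu$ a *$c$-solution* if $\nu$ is a finite measure on $J_c$, conditions (i) and (iii) hold on $J_c$, and
$$H^{(j)}(\pm c)=Y^{(j)}(\pm c),\qquad 0\le j<r.$$
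Put $S=\operatorname{supp}\nu\cup\{-c,c\}$. By an $\infty$-solution we mean an invelope. In that case $S=\operatorname{supp}\nu$, which is unbounded in both directions by (iv) and (2.4).

**Lemma 1.** *For each $4\le c<\infty$ there is a $c$-solution with $p\in\mathcal P$.*

*Proof.* Let $F=p+I\delta_s$ with $p\in\mathcal P$ and $s\in J_c$. Then $F^{(r)}(t)=t^{n-2r}g(t)$. For $s>0$, the function $g$ is a polynomial of degree less than $r$ plus a positive multiple of
$$t^{r-1}(1-s/t)^{n-r-1}1_{\{t>s\}}.$$
Hence $g$ is nondecreasing if $r=1$ and convex if $r=2$. The same holds for $s\le0$, by reflection.

Suppose that $F$ has zeros of order $r$ at $\pm c$. Then $g$ is orthogonal on $[-c,c]$, for the weight $t^{n-2r}$, to all polynomials of degree less than $r$. Without the term $I\delta_s$ this would force $g=0$ and $F=0$. Thus, for each $\nu$, the boundary conditions determine a unique $p\in\mathcal P$.

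With the term $I\delta_s$, the function $g$ is nonzero and changes sign at least $r$ times. If $r=1$, its signs are $-,+$, so $F<0$ on $(-c,c)$. If $r=2$, they are $+,-,+$. Then $F$ is positive on the two outer intervals and concave on the middle one, so $F>0$ on $(-c,c)$.

Consequently, when $p$ is fixed by the boundary conditions,
$$u:=(-1)^k(H-Y)=q+\int K(\cdot,s)\,d\nu(s),$$
where $q$ is continuous and $K$ is continuous and strictly positive on $J_c^2$.

Choose $M>\max|q|/\min K$, and consider the simplex of measures of mass at most $M$ on a finite grid in $J_c$. Brouwer's theorem gives a $\nu$ with $\int u\,d(\nu'-\nu)\ge0$ for every $\nu'$ in the simplex (Hartman and Stampacchia (1966)). If $\nu$ had mass $M$, then $u>0$, and $\nu'=0$ would violate this inequality. So its mass is less than $M$, whence $u\ge0$ on the grid and $\int u\,d\nu=0$. Refine the grid and take a weak limit. □

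For even $k$ we need a tangency estimate. Suppose that $b\in S$ is positive and that $H$ equals a polynomial $\Pi$ just to the left of $b$. Then $w=\Pi-Y$ satisfies

$$w(b)=0,\qquad |w'(b)|\le2\operatorname{osc}_{[b,b+1]}w'. \tag{2.5}$$

Indeed, $w'(b)=0$ unless $b=c-1$. In that case let $m=\nu\{b\}$. The boundary conditions give $w(c)=-m$ and $w'(c)=-(n-1)m$. Since $w'$ takes the value $-m$ in $(b,c)$, its oscillation is at least $(n-2)m$, and (2.5) follows.

**Lemma 2.** *Let $H=p+I\nu$ be a $c$-solution, $4\le c\le\infty$, and let $R=\max\{1,\max_j|p_j|^{1/(n-j)}\}$. For finite $t$ with $R/2\le t\le c/4$, we have $\nu[-t,t]\le Ct$, and $S$ meets both $[t,Ct]$ and $[-Ct,-t]$. The constant depends only on $k$ and $Y$.*

*Proof.* We treat the right half-line; the left is the same. Let $b$ be the first point of $S$ in $[2t,\infty)$.

If $k$ is odd, $H(3t)\le Y(3t)$ gives $\nu(0,2t]\le Ct$. Hence $Y(b)=H(b)\le Ctb^{n-1}$, so $b\le Ct$.

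Let $k$ be even, and suppose that $b>4t$. From $H(b)=Y(b)$ we get $\nu(0,2t]\le Cb$. On $[2t,b]$, $H$ equals
$$\Pi(x)=p(x)+\int_{(0,2t]}(x-s)^{n-1}\,d\nu(s).$$
By (2.4) and (2.5), $|\Pi'(b)-Y'(b)|\le Cb^{n-2}$. Therefore
$$\begin{aligned}b^n-Cb^{n-1}&\le b\Pi'(b)-(n-1)\Pi(b)\\&=\sum_{j\le n-2}(j-n+1)p_jb^j+(n-1)\int_{(0,2t]}s(b-s)^{n-2}\,d\nu(s)\le Ctb^{n-1}.\end{aligned}$$
So $b\le Ct$ in all cases. Finally, $t^{n-1}\nu(0,t]\le Y(b)-p(b)\le Ct^n$. □

**Lemma 3.** *The polynomials $p$ of Lemma 1 remain bounded as $c\to\infty$.*

*Proof.* Let $k$ be odd, so that $p=p_0+p_{n-1}t^{n-1}$ is monotone. Let $a\le0\le b$ be the points of $S$ nearest to zero. Since $H=p$ on $[a,b]$, we have $p_0\ge\min\{Y(a),Y(b)\}\ge\inf Y$. Together with $p\le H\le Y$ at $0$ and $\pm1$, this bounds $p$.

Let $k$ be even, and suppose that $R\to\infty$ along a sequence $c\to\infty$. Put $L=\min(R,c/2)$ and $A=\max_j|p_j|L^j$. Then $A\ge L^n$, with equality if $L=R$. Moreover
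$$L^{n-1}\nu[-L/2,L/2]\le CA.$$
This follows from Lemma 2 if $L=R$, and from $H(\pm c)=Y(\pm c)$ otherwise.

Replace $H(t)$ and $Y(t)$ by $H(Lt)/A$ and $Y(Lt)/A$, and pass to a subsequence. The polynomials converge to a nonzero $p\in\mathcal P$. The functions $Y$ converge to $\kappa t^n$ in $C^1$ on compacta, with $0\le\kappa\le1$. Either $\kappa=1$ or the rescaled endpoints are $\pm2$. The restrictions of $\nu$ to $(0,\frac12]$ and $[-\frac12,0]$ converge weakly; let $m_+$ and $m_-$ be the masses of their limits at zero. Then $H-Y$ converges on $(-\frac12,\frac12)$ to a $C^1$ function $u\ge0$.

Suppose that $u(x)>0$, where $0\le x<\frac12$. Eventually there are no knots near $x$. So $H$ is one polynomial from a fixed neighborhood of $x$ up to the next point of $S$, and these polynomials converge to some $\Pi$. The next points of $S$ stay bounded, since either the endpoint is $2$, or $\kappa=1$ and $\Pi-t^n$ eventually becomes negative. The interval in (2.5) now has length $1/L\to0$. We conclude:

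(∗) The polynomial $\Pi-\kappa t^n$ that agrees with $u$ near $x$ has a double zero to the right of $x$.

The corresponding statement holds on the left.

If $u(0)>0$, then $w=p-\kappa t^n$ is positive at zero and has a double zero on each side. So $w''$ takes the signs $+,-,+$ in that order. This is impossible, because $w''$ is $t^{n-4}$ times a concave function. Hence $u(0)=0$, so $p_0=p_1=0$, and
$$u(t)=p_{n-2}t^{n-2}+(p_{n-1}+m_+)t^{n-1}+o(t^{n-1}),\qquad t\downarrow0.$$

If these two coefficients are not both zero, then $u>0$ on some interval $(0,x]$. On that interval
$$u(t)=t^{n-2}\{p_{n-2}+(p_{n-1}+m_+)t-\kappa t^2\}.$$
The factor in braces is concave and somewhere positive, so it has no double zero. This contradicts (∗). Thus $p_{n-2}=0$ and $p_{n-1}=-m_+\le0$. The left side gives $p_{n-1}=m_-\ge0$. So $p=0$, a contradiction. □

*Proof of Theorem 2(a).* By Lemmas 1 to 3, along a sequence $c\to\infty$ the polynomials $p$ converge and the measures $\nu$ are locally bounded. A subsequence of the $c$-solutions therefore converges in $C^{n-2}$ on compacta, with vague convergence of the $n$th derivatives. Conditions (i) to (iii) and (2.2) pass to the limit, and Lemma 2 gives (iv). □

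## 3. The difference of two solutions

For an interval $J$, let $\mathcal A(J)$ consist of the differences $D$ of $n$-convex functions, defined near $J$, such that

$$(-1)^kD\,D^{(n)}\le0\quad\text{as a measure in the interior of }J. \tag{3.1}$$

By (i) and (iii), the difference of two invelopes of $Y$ belongs to $\mathcal A(\mathbb R)$.

The *state* of $D$ at $x$ is the vector
$$\big(D(x),D'(x),\dots,D^{(n-2)}(x),D^{(n-1)}(x+)\big).$$
We call $D$ *fast at $x$* if this vector is nonzero and has fewer than $r$ sign changes, zero entries being discarded. The aim of this section is the following result.

**Proposition 1.** *Let $H_1,H_2$ be invelopes of two functions that satisfy (2.3) and coincide for large $t$. If $D=H_1-H_2$ belongs to $\mathcal A([x,\infty))$, then $D$ is not fast at $x$.*

For odd $k$ this is immediate. Suppose that the state at $x$ is nonzero with nonnegative entries. As long as $D>0$ we have $D^{(n)}\ge0$, so all entries are nondecreasing. Hence $D$ stays fast and positive. But then $H_2$ has no large points of touch, contrary to (iv).

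For even $k$ we need two lemmas.

**Lemma 4.** *Let $k$ be even, and let $D\in\mathcal A(J)$ be fast at $x\in J$. Then $D$ is fast at all later points of $J$. Its zeros $s_1<s_2<\cdots$ after $x$ are simple and do not accumulate in $J$. With $B_i=|D^{(n-2)}(s_i)|$ and $\ell_i=s_{i+1}-s_i$, the following hold, where $C$ depends only on $n$.*

*(a) For $i\ge2$, the numbers $D^{(j)}(s_i)$, $1\le j\le n-2$, have the same strict sign, and $|D^{(j)}(s_i)|\le\ell_{i-1}^{\,n-2-j}B_i$.*

*(b) We have*
$$B_{i+1}\ge2B_i,\qquad \max_{[s_i,s_{i+1}]}|D^{(n-2)}|\le CB_{i+1},\qquad B_i\le C\ell_i^{2-n}\max_{[s_i,s_{i+1}]}|D|.$$

*Proof.* After a change of sign, there is an $m$ such that the entries of the state at $x$ are nonnegative below order $m$, positive at order $m$, and nonpositive above it. So $D>0$ on an interval $(x,s)$, where $s$ is the next zero or the end of $J$. On this interval $D^{(n-1)}$ is nonincreasing.

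Downward induction on $j$ gives points $x\le z_{n-1}\le\dots\le z_0=s$ such that $D^{(j)}$ is positive on $(x,z_j)$, and nonpositive and nonincreasing on $(z_j,s)$. Thus $D$ is fast on $(x,s)$.

If $D(s)=0$, then $z_1<s$, $D'(s)<0$, and $D^{(j)}(s)\le0$ for $2\le j\le n-2$. So $D$ is fast at $s$, whatever the last entry of its state, and the argument can be repeated.

Now take $x=s_i$ and $s=s_{i+1}$. Then $D^{(j)}(x)\ge0$ for all $j\le n-2$. For $1\le j\le n-3$, integration from $z_j$ to $s$ gives $|D^{(j)}(s)|\le\ell_i|D^{(j+1)}(s)|$. This proves (a).

The function $B=D^{(n-2)}$ is concave on $[x,s]$, with end values $B_i$ and $-B_{i+1}$. Taylor's formula at $x$ and $D(s)=0$ give
$$\int_x^s(s-t)^{n-3}B(t)\,dt\le0.$$
Bounding $B$ below by its chord yields $B_{i+1}\ge(n-2)B_i$. Bounding the nonnegative concave function $B+B_{i+1}$ below by a tent yields $\max B\le CB_{i+1}$.

By divided differences, $|B|\le C\ell_i^{2-n}\max|D|$ at some point of the second quarter of $[x,s]$, and at some point of the fourth quarter. Concavity then bounds $B(x)$, which completes (b). Finally, the zeros cannot accumulate, because $B_2>0$, the $B_i$ at least double, and $D^{(n-2)}$ is continuous. □

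We shall take limits in which derivatives may jump at zeros, so we enlarge the class $\mathcal A$. Fix $\Lambda>1$ and an open interval $O\subset(0,\infty)$. Let $\mathcal L(O)$ consist of the functions that, on each compact interval $J\subset O$, are uniform limits of members of $\mathcal A(J)$ having a zero in every $[t,\Lambda t]\subset J$. Define $\mathcal F(O)$ in the same way, with the approximating functions also required to be fast on $J$. Both classes are closed under locally uniform limits and under multiplication by nonzero constants, and both definitions are compatible with dilation.

For even $k$, a member $F$ of $\mathcal L$ is $n$-concave where it is positive and $n$-convex where it is negative. Call $x$ a *rising point* of $F$ if $F(x),F'(x),\dots,F^{(n-2)}(x)$ are all positive or all negative. A member of $\mathcal A$ is fast at a rising point.

**Lemma 5.** *Let $k$ be even.*

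*(a) If $F_j\to F$ uniformly near $x$, with $F_j$ in $\mathcal A$ or $\mathcal L$, and $x$ is a rising point of $F$, then it is a rising point of $F_j$ for large $j$.*

*(b) If $F\in\mathcal L(O)$ has a rising point $x$, then $F\in\mathcal F(O\cap(x,\infty))$.*

*(c) If $F\in\mathcal F(O)$, $F(x)\ne0$ and $x/\Lambda^3\in O$, then $F$ has a rising point in $O\cap(0,x]$.*

*(d) If $F\in\mathcal F((a,b))$ agrees on $(a,b)$ with a nonzero polynomial of degree less than $n$, that polynomial has at most one zero in $(a,\infty)$.*

*Proof.* Part (a) follows from the convergence of derivatives of $n$-convex functions. Part (b) follows from (a) and Lemma 4.

For (d), take $x\in(a,b)$ with $F(x)\ne0$. The states of the approximating functions converge at $x$, so the state of $F$ has at most one sign change. Apply Descartes' rule of signs and let $x\downarrow a$.

For (c), suppose that $F(x)>0$, and take fast approximations $F_j$ on $[x/\Lambda^3,x+\varepsilon]$. Let $a_j$ be the last zero of $F_j$ before $x$. It is preceded by another zero. Slightly enlarging the interval, we may assume that both lie in its interior, so Lemma 4(a) applies at $a_j$. Also $x-a_j$ is bounded away from zero. Taylor's formula gives
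$$F_j(x)\le C\max_{[a_j,x]}F_j^{(n-2)},$$
so this maximum is bounded away from zero.

The function $F_j^{(n-2)}$ is concave on $[a_j,x]$, nonnegative at $a_j$, and bounded at $x$ uniformly in $j$. It therefore exceeds a fixed positive constant on a subinterval of fixed length, and is nonnegative between $a_j$ and that subinterval. Integrating from $a_j$, we find that all derivatives of orders $0,\dots,n-2$ exceed a fixed positive constant on the right half of the subinterval. Along a subsequence these halves contain a common open interval. Its points are rising points of $F$. □

*Proof of Proposition 1 for even $k$.* Suppose that $D$ is fast at $x$, and write $Y$ for the common value of the two functions at large $t$. Define
$$T_\theta U(s)=e^{-n\theta}U(e^\theta s),\qquad ZU(s)=sU'(s)-nU(s),$$
so that $\partial_\theta T_\theta U=ZT_\theta U$.

By Lemma 2, $H_i=O(t^n)$, and $H_i$ has a knot in $[t,Ct]$ for all large $t$. Let $\mathcal U$ be the set of subsequential limits on $(0,\infty)$ of $T_\theta H_i$, $i=1,2$, as $\theta\to\infty$. This set is compact and invariant under each $T_\theta$. Every $U\in\mathcal U$ is $n$-convex, lies above $s^n$, and equals $s^n$ at its knots and somewhere in each $[t,Ct]$.

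A polynomial of degree less than $n$ meets $s^n$ at most $n$ times. So we can fix $\Lambda$ such that every $U\in\mathcal U$ has a knot in each $[t,\Lambda t/2]$, as do $H_1$ and $H_2$ for large $t$. In particular, $D$ has a zero in each such interval.

*Step 1: a lower bound on growth.* Put
$$h(t)=\sup_{s\ge t}|D(s)|/s^n<\infty.$$
For large $t$, let $s_i$ be the first zero of $D$ in $[t,\infty)$. The intervals between successive zeros, from $s_i$ up to the first zero in $[2\Lambda t,\infty)$, have total length at least $t$ and lie in $[t,2\Lambda^2t]$. So one of them has length $\ell_{i+l}\ge t/\{2(l+1)^2\}$, where $l\ge0$. Lemma 4(b) gives $B_i\le2^{-l}B_{i+l}\le Ct^2h(t)$. Consequently

$$h(t)\ge t^{-2}/C,\qquad |D^{(n-2)}(t)|\le Ct^2h(t). \tag{3.2}$$

This settles $k=2$, by the interpolation used in Groeneboom, Jongbloed and Wellner (2001a). On a maximal interval without knots, $H_i$ is the cubic Hermite interpolant of $Y$. The interpolant of $t^4$ lies below $t^4$, and the interpolation error for $Y-t^4$ is $o(t^2)$ by (2.3) and Lemma 2. Hence $D=o(t^2)$, contrary to (3.2). From now on $k\ge4$.

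*Step 2: a first scaling limit.* Put $\lambda=2\Lambda^3$. By (3.2), $h(\lambda t)\ge\lambda^{-3}h(t)$ for arbitrarily large $t$. For such $t$, choose a point $\lambda t_j\ge\lambda t$ at which at least half the supremum $h(\lambda t)$ is attained. We obtain $t_j\to\infty$ with
$$|D(\lambda t_j)|\ge t_j^nh_j/C,\qquad h_j:=h(t_j)\to h_*\ge0.$$

Let $H_{i,j}=T_{\log t_j}H_i$ and $D_j=(H_{1,j}-H_{2,j})/h_j$. On $(1,\infty)$,

$$|D_j(s)|\le s^n,\qquad |D_j^{(n-2)}(s)|\le Cs^2. \tag{3.3}$$

Along a subsequence, $H_{i,j}\to U_i\in\mathcal U$ and $D_j\to E\in\mathcal F((1,\infty))$, with $E(\lambda)\neq0$. By Lemma 5(c), $E$ has a rising point $x_1$.

Thus $|D_j^{(n-2)}(x_1)|$ is bounded away from zero. By Lemma 4(b) and (3.3), $D_j$ has at most $C\log s$ zeros in $[x_1,s]$ for large $s$, uniformly in large $j$. So there is an $\varepsilon>0$ such that, for all large $s$, the interval $[s,s^2]$ contains an interval $[\rho,(1+\varepsilon)\rho]$ on which $D_j$ does not vanish. There the larger of $H_{1,j},H_{2,j}$ has no knots. Letting $j\to\infty$, and interchanging the indices if necessary, we get:

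$$U_2\text{ is a polynomial of degree}<n\text{ on each }[\rho_l,(1+\varepsilon)\rho_l],\text{ where }\rho_l\to\infty. \tag{3.4}$$

*Step 3: dilating one solution.* For $\theta\ge0$, put
$$E_\theta=E-\int_0^\theta ZT_{\eta h_*}U_2\,d\eta=\lim_{j\to\infty}\frac{H_{1,j}-T_{\theta h_j}H_{2,j}}{h_j}.$$
We claim that $E_\theta\in\mathcal L((1,\infty))$.

Fix a compact interval $J\subset(1,\infty)$, and write $Y_j=T_{\log t_j}Y$ and $K_j=T_{\theta h_j}H_{2,j}$. The function $K_j$ satisfies (i) to (iii) on $J$ for $T_{\theta h_j}Y_j$. By (2.3), this function differs from $Y_j$ on $J$ by at most $\sigma_j=o(t_j^{-k})$. Since $k\ge4$, (3.2) gives $\sigma_j=o(h_j^2)$.

Let $G_j$ minimize $\int_J(G^{(k)})^2$ among functions $G\ge Y_j$ whose derivatives of orders $0,\dots,k-1$ agree with those of $K_j+\sigma_j$ at both ends of $J$. The variational inequality shows that $G_j$ satisfies (i) to (iii) for $Y_j$ in the interior of $J$. For $w=K_j+\sigma_j-G_j$, it also gives $\int_JG_j^{(k)}w^{(k)}\ge0$. Hence
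$$\int_J(w^{(k)})^2\le\int_JK_j^{(k)}w^{(k)}=\int_Jw\,dK_j^{(n-1)}\le C\sigma_j,$$
because $w\le2\sigma_j$ at the knots of $K_j$. So $G_j-K_j=o(h_j)$ uniformly on $J$.

It follows that the functions $(H_{1,j}-G_j)/h_j$, which satisfy (3.1), converge to $E_\theta$. Both $H_{1,j}$ and $G_j$ converge to members of $\mathcal U$. So for large $j$ both have knots, and their difference has a zero, in every $[t,\Lambda t]$ contained in a given compact part of the interior of $J$. This proves the claim.

By Lemma 5(a), the set of $\theta\ge0$ for which $E_\theta$ has a rising point is relatively open. Let $[0,\theta^*)$ be its component containing zero, where $0<\theta^*\le\infty$.

*Step 4: a second scaling limit.* Along a subsequence, $T_{\log\rho_l}U_i\to\bar U_i\in\mathcal U$. By (3.3) we may also assume that $T_{\log\rho_l}E\to F$. Then
$$T_{\log\rho_l}E_\theta\to F_\theta:=F-\int_0^\theta ZT_{\eta h_*}\bar U_2\,d\eta.$$
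By Lemma 5(b), $F_\theta\in\mathcal F((0,\infty))$ for $\theta<\theta^*$.

By (3.4), $\bar U_2$ has a maximal knot-free interval $(a,b)$ with $0<a<b<\infty$. The function $\bar U_2/s^n$ is not constant on this interval, and attains its global minimum at both ends. So $Z\bar U_2=s^{n+1}(\bar U_2/s^n)'$ is there a nonzero polynomial of degree less than $n$, vanishing at an interior point and at $b$. Put $O_\theta=e^{-\theta h_*}(a,b)$. Lemma 5(d) gives

$$ZT_{\theta h_*}\bar U_2\notin\mathcal F(O_\theta),\qquad\theta\ge0. \tag{3.5}$$

It follows that

$$F_\theta\not\equiv0\text{ on }O_\theta\quad\text{for every finite }\theta\in(0,\theta^*]. \tag{3.6}$$

Otherwise $F_\eta/(\theta-\eta)$ would converge on $O_\theta$, as $\eta\uparrow\theta$, to the function in (3.5). There are now three cases.

Suppose that $\theta^*<\infty$. Then $F_{\theta^*}\in\mathcal F((0,\infty))$, and it has a rising point by (3.6) and Lemma 5(c). By Lemma 5(a), so has $E_{\theta^*}$. This contradicts the definition of $\theta^*$.

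Suppose that $\theta^*=\infty$ and $h_*=0$. Then $-F_\theta/\theta\to Z\bar U_2$ as $\theta\to\infty$, which contradicts (3.5).

Suppose that $\theta^*=\infty$ and $h_*>0$. Then $F_\theta=(\bar U_1-T_{\theta h_*}\bar U_2)/h_*$ belongs to $\mathcal A((0,\infty))$. Choose $\theta>0$ so that $b'=be^{-\theta h_*}$ is a point where $\bar U_1$ touches $s^n$. Both terms are tangent to $s^n$ at $b'$, so $F_\theta$ has a double zero there. But by (3.6) and Lemma 5(c), it has a rising point before $b'$. By Lemma 4 all later zeros are simple, a contradiction. □

**Lemma 6.** *Let $D$ satisfy (3.1) near zero, with $D^{(j)}(0)=0$ for $r\le j\le n-r-1$. Then either $D(t)$ and $D(-t)$ both have zero state at zero, or one of them is fast at zero.*

*Proof.* Write $d_j=D^{(j)}(0)$ and $e_\pm=D^{(n-1)}(0\pm)$, and suppose that these are not all zero. We may assume $d_0\ge0$. By (3.1), $(-1)^kd_0(e_+-e_-)\le0$.

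For odd $k$, the relevant entries of the two states are $(d_0,e_+)$ and $(d_0,-e_-)$. The assertion is clear if $d_0=0$. If $d_0>0$, then either $e_+\ge0$ or $e_-\le e_+<0$, and it follows again.

For even $k$, they are
$$(d_0,d_1,d_{n-2},e_+)\quad\text{and}\quad(d_0,-d_1,d_{n-2},-e_-).$$
If $d_0=0$, choose a nonzero one of these vectors whose two middle entries do not have opposite signs. If $d_0>0$, we may assume $d_1\ge0$ by reflection. The first vector then has at most one sign change unless $d_{n-2}<0<e_+$. In that case $e_-\ge e_+>0$, and the second vector has exactly one. □

*Proof of Theorem 2(b).* Apply Lemma 6 at $t_0$ to the difference of the two invelopes. Proposition 1 and its reflection leave only the first alternative. □

For $k\le2$, part (b) applies at every $t_0$ with no condition, so Theorem 1 is proved in those cases.

## 4. Almost sure uniqueness

Let $k\ge3$, and let $Y$ be the process (2.1). We first count knots on a bounded interval. For a function $H$ on $[a,b]$, let $u=(-1)^k(H-Y)$. We call
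$$z=\big(u^{(j)}(a),u^{(j)}(b)\big)_{0\le j<k}\in\mathbb R^n$$
the *boundary data* of $H$.

**Lemma 7.** *Fix $0<a<b$ and boundary data $z$ with $u(a)>0$ and $u(b)>0$. Almost surely, every function with these data that satisfies (i) to (iii) on $[a,b]$ has finitely many knots there.*

*Proof.* Integration by parts shows that such a function is the unique minimizer of $\int_a^b(H^{(k)})^2$ subject to (i) and the boundary data. Let $H_N$ be the minimizer when (i) is imposed only at $N$ equally spaced interior points $t_i$, and put $f_N=(-1)^kH_N^{(k)}$.

Let $K_i(s)=(t_i-s)_+^{k-1}/(k-1)!$. Let $\mathcal V\subset L_2[a,b]$ be spanned by the $K_i$ and the monomials of degree less than $k$; these $N+k$ functions are linearly independent. The projection $g$ of the white noise $(-1)^kdW$ on $\mathcal V$ is a standard Gaussian vector.

By Taylor's formula, the constraints on $f_N$ prescribe the inner products of $f_N-g$ with the monomials, and impose lower bounds on its inner products with the $K_i$. All these values and bounds are deterministic. Thus $f_N$ is the point of least norm in $g+\mathcal K$, for a fixed polyhedron $\mathcal K\subset\mathcal V$. In other words, $f_N=g+\operatorname{proj}_{\mathcal K}(-g)$.

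The divergence of this Lipschitz function of $g$ is almost everywhere $k+A_N$, where $A_N$ is the number of active inequalities. Gaussian integration by parts gives

$$k+\mathbb EA_N=\mathbb E\langle f_N,g\rangle. \tag{4.1}$$

We bound the right side uniformly in $N$. Let $M$ be one plus the $C^{1/4}[0,b]$ norm of $W$; it has finite moments of all orders. The polynomial of degree less than $n$ with data $z$ satisfies (i) within distance $M^{-4}/C$ of the endpoints. Adding $(-1)^kCM^{4k+1}\varphi$, where $\varphi(t)=(t-a)^k(b-t)^k$, makes it satisfy (i) everywhere. So $\|f_N\|_2\le CM^{4k+1}$.

It follows that the $C^{1/4}$ norm of $H_N-Y$ is at most $CM^{4k+1}$. Active points are therefore at distance at least $M^{-C}/C$ from the endpoints.

The optimality conditions express $f_N$ as $\sum\lambda_iK_i$ plus a polynomial of degree less than $k$, with $\lambda_i\ge0$, and $\lambda_i=0$ at inactive points. Since $\sum\lambda_i\varphi(t_i)=\langle f_N,\varphi^{(k)}\rangle$, we get $\sum\lambda_i\le CM^C$. So the supremum norm and the variation of $f_N$ are at most $CM^C$. Pathwise integration by parts gives $|\langle f_N,g\rangle|\le CM^C$, and (4.1) gives $\sup_N\mathbb EA_N<\infty$.

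Every weak limit point of $(H_N)$ in the Sobolev space of order $k$ satisfies (i) and is a minimizer. Hence $H_N\to H$ uniformly and $H_N^{(n)}\to H^{(n)}$ vaguely. The number of knots of $H$ is then at most $\liminf A_N$, which is almost surely finite by Fatou's lemma. □

The boundary data of an invelope are random, so Lemma 7 does not apply to it directly. We shall vary them by perturbing $Y$. This requires a stability property of fast states.

**Lemma 8.** *Let $D_j\in\mathcal A([x,\infty))$ agree, on a fixed neighborhood of $x$, with polynomials of degree less than $n$ converging to $\delta$. Suppose that $\delta$ is fast at $x$ and $\delta(x)\ne0$. Suppose also that every $D_j$ has a zero in each of two fixed disjoint compact subintervals of $(x,\infty)$. Then some $D_j$ is fast at a point of $(x,\infty)$.*

*Proof.* Assume $\delta(x)>0$. For odd $k$ the hypotheses cannot all hold. Indeed, $D_j$ lies above its Taylor polynomial at $x$ as long as it is positive, and $\delta\ge\delta(x)$ on $[x,\infty)$.

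Let $k$ be even. Suppose first that a function $D\in\mathcal A$ is positive on $(v,s)$ and vanishes at $s$. Put $\ell=s-v$, and let $\Pi(t)=\sum_{l<n}a_l(t-v)^l$ be its Taylor polynomial at $v+$. On $[v,s]$,
$$D(t)=\Pi(t)-\int_{(v,t)}(t-\xi)^{n-1}\,d\rho(\xi),\qquad\rho\ge0.$$
At $s$ the integral equals $\Pi(s)$, so $\Pi(s)\ge0$. Its $i$th derivative at $s$ is at least $(n-1)_i\,\ell^{-i}\Pi(s)$, where $(m)_i=m(m-1)\cdots(m-i+1)$. With $Q(t)=\Pi(t)-\Pi(s)\{(t-v)/\ell\}^{n-1}$, we obtain

$$D^{(i)}(s)\le Q^{(i)}(s)=-\sum_{l=0}^{n-2}a_l\,\ell^{\,l-i}\{(n-1)_i-(l)_i\},\qquad1\le i\le n-2. \tag{4.2}$$

Apply this to $D_j$ between $x$ and its first zero $s_j$. Along a subsequence, $s_j\to s>x$ and $Q_j\to Q$. The state of $Q$ at $x$ is that of $\delta$, with the last entry possibly decreased. So $Q$ is fast at $x$, and by Descartes' rule $s$ is its only later zero. The proof of Lemma 4 gives $Q'(s)<0$ and $Q^{(i)}(s)\le0$ for $2\le i\le n-2$.

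By (4.2), the Taylor coefficients of $-D_j$ at $s_j$ thus satisfy $a_0=0$, $a_1\ge1/C$, and $a_l\ge-o(1)$ for $2\le l\le n-2$. Apply (4.2) to $-D_j$ between $s_j$ and the next zero, which is at a bounded distance. For large $j$ the right side is negative for every $i$. So $D_j$ is fast at that zero. □

**Lemma 9.** *For fixed $y$, almost surely every invelope satisfying (2.2) has a locally finite set of knots.*

*Proof.* Suppose that points of touch accumulate at zero. By Rolle's theorem, $H-Y$ and its first $k-1$ derivatives vanish there, so $H(t)=O(|t|^k)$. Then (i) gives $(-1)^kY(t)\le C|t|^k$ near zero. This has probability zero: scaling and Blumenthal's zero-one law give $\limsup_{t\downarrow0}(-1)^kY(t)/t^{k-1/2}>0$ almost surely.

By symmetry, it remains to exclude a smallest positive accumulation point of knots. Almost surely $W$ is Lipschitz on no interval, so the set of touch of every invelope is closed and nowhere dense. It therefore suffices to consider countably many events of the following form.

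Fix four disjoint nondegenerate compact intervals $J_1<J_2<J_3<J_4$ in $(0,\infty)$ with rational endpoints. Let $a$ and $b$ be the midpoints of $J_1$ and $J_2$. Let $\mathcal E$ be the set of paths satisfying (2.3) that have an invelope with (2.2) and with:

- no points of touch in $J_1\cup J_2$;
- a point of touch in each of $J_3$ and $J_4$;
- finitely many knots in $[0,a]$ and infinitely many in $[a,b]$.

This set is a projection of a Borel set, so it is universally measurable. We show that $P(Y\in\mathcal E)=0$.

By Lemma 7 and Fubini's theorem, for almost every path the data $z$ with $u(a),u(b)>0$ that produce infinitely many knots on $[a,b]$ form a Lebesgue null set $\mathcal Z\subset\mathbb R^n$. Fix such a path, satisfying (2.3).

Choose a smooth function $\chi$ that equals one on $[a,b]$ and is supported in the convex hull of $J_1\cup J_2$. Identify the polynomials $q$ of degree less than $n$ with $\mathbb R^n$, and put
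$$\mathcal Q=\{q:Y+\chi q\in\mathcal E\}.$$
For each $q\in\mathcal Q$ choose a corresponding invelope $H_q$. On $[a,b]$ the function $H_q-q$ satisfies (i) to (iii) for $Y$, so its data $z(q)$ belong to $\mathcal Z$. We claim that

$$|q-q'|\le C|z(q)-z(q')|,\qquad q,q'\in\mathcal Q. \tag{4.3}$$

Let $D=H_q-H_{q'}$ and $G=D-(q-q')$. Then $G\in\mathcal A([a,b])$, and $G^{(n)}$ vanishes on $J_1\cup J_2$. Choose a smooth $\psi$, supported in $J_1\cup J_2$, whose derivatives of orders less than $k$ agree with those of $G$ at $a$ and $b$, and such that $\|\psi^{(k)}\|_2\le C|z(q)-z(q')|$. By (3.1),
$$\int_a^bG^{(k)}(G-\psi)^{(k)}=(-1)^k\int_a^bG\,dG^{(n-1)}\le0.$$
Hence

$$\max_{[a,b]}|D-(q-q')|\le C|z(q)-z(q')|. \tag{4.4}$$

Next, $D$ belongs to $\mathcal A((-\infty,a])$ and to $\mathcal A([\min J_2,\infty))$. By Proposition 1, its reflection is not fast at zero. By Lemma 6, $D$ is either fast at zero or has zero state there. In the latter case $D$, which has finitely many knots in $[0,a]$, either vanishes up to $a$ or leaves zero at a knot. At such a knot only the last entry of the state is nonzero, so $D$ is fast there. Since a fast function stays fast, in every case the state of $D$ at $a$ has fewer than $r$ sign changes.

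If (4.3) fails, (4.4) gives a sequence of functions $D/|q-q'|$ converging on $[a,b]$ to a nonzero polynomial $\delta$. They are polynomials on $J_1$ and on $J_2$. So their states at $a$ converge, and $\delta$ is fast at $a$ and at all later points. Each of them vanishes somewhere in $J_3$ and somewhere in $J_4$. Apply Lemma 8 at an interior point $x$ of $J_2$ with $\delta(x)\ne0$. Its conclusion contradicts Proposition 1, and (4.3) follows.

By (4.3), $\mathcal Q$ is a Lipschitz image of a subset of $\mathcal Z$, so it is a null set. By Fubini's theorem, $P(Y+\chi q\in\mathcal E)=0$ for some $q$. Since $\chi q$ is smooth and has compact support in $(0,\infty)$, the Cameron–Martin theorem shows that $Y+\chi q$ and $Y$ have equivalent laws. Hence $P(Y\in\mathcal E)=0$. □

*Proof of Theorem 1.* Existence is Theorem 2(a), and the cases $k\le2$ have been dealt with. Let $k\ge3$, and let $D$ be the difference of two invelopes satisfying (2.2). By Theorem 2(b) its state at zero vanishes. By Lemma 9 it is almost surely a spline with locally finitely many knots. If it did not vanish on $[0,\infty)$, it would leave zero at a knot and be fast there, contrary to Proposition 1. The negative half-line is treated by reflection. □

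## 5. Concluding remarks and open problems

1. By Lemma 2, every invelope is $O(t^{2k})$. At most one of them can satisfy $H-Y=o(t^{2k})$. Indeed, for such an invelope the scaling limit is $t^{2k}$, so its knots are $o(R)$-dense in $[-2R,2R]$. Let $D$ be the difference of two of them, and put $e(R)=\int_{-R}^R(D^{(k)})^2$. Rolle's theorem gives $\|D^{(j)}\|\le o(R^{k-j})\|D^{(k)}\|$ in $L_2[-2R,2R]$ for $j<k$. Testing (3.1) with a cutoff function then gives $e(R)\le o(1)\,e(2R)$. Since $e$ grows at most polynomially, $e=0$, and so $D=0$.

2. For $k\ge3$, a limit of estimators cannot be identified from (i) to (iv) alone, as it can for $k\le2$. Further information, such as a growth bound, has to be carried to the limit. We prove no limit theorem for estimators here.

3. For $k\ge3$, the exceptional null set in Theorem 1 may depend on $y$. Existence holds for all $y$ simultaneously, and so does Theorem 2(b). We do not know whether there are random values of $y$ for which two invelopes separate at an accumulation point of knots.

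4. The example of Robbins (1980) suggests that, for fixed $y$ and $k\ge3$, the ratios of successive large points of touch may converge. It would be of interest to decide this, and more generally to describe the set $\mathcal U$ of scaling limits.

## References

Balabdaoui, F., Foucart, S. and Wellner, J. A. (2013). On the Hermite spline conjecture and its connection to $k$-monotone densities. arXiv:1301.3190.

Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37**, 1299–1331.

Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536–2564.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* **22**, 1–37.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10**, 171–209.

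Deng, H., Han, Q. and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A* **79**, 215–253.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001a). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29**, 1620–1652.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001b). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310.

Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* **2**, 367–421.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

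Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31**, 23–36.

Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31**, 85–99.
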